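# SHIFTED FEW-SPIKES NEURONS: THE OPTIMAL TRADE-OFF BETWEEN ACCURACY, LATENCY AND SPIKE COUNT IN ANN-TO-SNN CONVERSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Converting an artificial neural network into a spiking one requires replacing each activation function by a neuron that runs briefly and fires rarely. The Piecewise Few-Spike (PWFS) neuron approximates twice continuously differentiable activations with error $O(T^{-2})$ in $T$ time steps. We show that this order is exact for every non-affine target, both for PWFS and for the ordinary Few-Spike neuron. We then introduce the Shifted Few-Spike (SFS) neuron, whose only input-dependent parameter is one threshold shift. With $T$ steps and at most $S$ spikes, it approximates functions of smoothness $\beta$ with error $O((TS\ln(eT/S))^{-\beta})$, for every $S$ between a constant and $T$. Under the hypothesis of the PWFS theorem this gives $O(T^{-4})$, and a bounded number of spikes already gives $O((T\ln T)^{-2})$. A matching lower bound holds for all neurons with a bounded number of affinely updated state variables. For Sigmoid, SiLU and GELU, the error decreases as $2^{-cT/\log^5T}$.

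## 1 INTRODUCTION

Spiking Neural Networks (SNNs) communicate by binary events, which makes them attractive for low-power hardware. A common way to obtain one is to convert a trained Artificial Neural Network (ANN), substituting a spiking neuron for each activation. The substitution has two main costs: the number $T$ of time steps governs latency, and the number $S$ of spikes governs communication energy.

The Few-Spike (FS) neuron of Stöckl & Maass (2021) addresses both costs with time-dependent thresholds, resets and spike weights. Anonymous (2027) proposed a two-phase variant, the PWFS neuron. Their main result, Theorem 4.2 of that paper, bounds its uniform error on $C^2$ targets by $C(M^{-2}+2^{-K})$, where $T=M+K$. The best split gives error $O(T^{-2})$ with $O(\log T)$ spikes.

We determine the best worst-case accuracy available for given $T$ and $S$. It is attained by a neuron that also has two phases and $O(T)$ parameters. Its first phase writes an integer into a register, and its second phase computes on the digits of that integer using only comparisons and subtraction of constants.

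**Contributions.**

- We prove that FS and PWFS neurons both have optimal error $\Theta(T^{-2})$ on every non-affine $C^2$ target. A better rate therefore needs a different neuron.
- We construct SFS neurons with error $O((TS\ln(eT/S))^{-\beta})$ for every smoothness $\beta>0$, and prove a lower bound of the same order for a much larger class of neurons.
- We obtain stretched-exponential convergence for all analytic activations, and nearly exponential convergence for Sigmoid, SiLU and GELU.

## 2 RELATED WORKS

**Conversion of nonlinear activations.** The closest work is Anonymous (2027), from which we take the two-phase design and the search by descending thresholds. Chen et al. (2026) route input intervals to separate FS neurons, and Guo et al. (2026) add readouts that use products of spikes. Both fit their parameters numerically. Yuan et al. (2026) bound the error of spiking modules for specific Transformer nonlinearities, and Tang (2026) builds floating-point arithmetic from networks of spiking gates.

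**Approximation by deep and recurrent networks.** Storing many bits in one weight is the bit-extraction idea of Bartlett et al. (1998). It gives error $T^{-2\beta}$ for univariate ReLU networks of fixed width and depth $T$ (Yarotsky, 2018; Siegel, 2023). Kong et al. (2025) obtain the corresponding rates, up to logarithms, for Heaviside networks with additional linear neurons. For time-invariant ReLU recurrences, Huang et al. (2026) find the rates $T^{-\beta}$ and, for analytic targets, $e^{-c\sqrt T}$.

The exponent $2\beta$ is thus familiar for networks. To our knowledge, the new points here are that a single FS-type neuron attains it without logarithmic loss, and the sharp dependence on the spike budget. Counting active gates as a resource goes back to Uchizawa et al. (2006). Our encoding of smooth functions follows Kolmogorov & Tikhomirov (1959), and our general lower bound uses the sign-counting method of Goldberg & Jerrum (1995).

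## 3 THEORETICAL ANALYSIS OF EXISTING FRAMEWORKS

Let $H(u)=1$ for $u\ge0$ and $H(u)=0$ otherwise. For $\beta=k+\alpha$, with an integer $k\geq0$ and $\alpha\in(0,1]$, the Hölder space $\mathcal H^\beta$ on $[a,b]$ has norm
$$\|f\|_{\mathcal H^\beta}=\max_{\nu\le k}\|f^{(\nu)}\|_\infty+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^\alpha}.$$
In particular, $C^2\subset\mathcal H^2$. Errors and spike counts are always maximized over $x\in[a,b]$.

### 3.1 Few-Spikes (FS) neurons

**Definition 3.1 (FS neuron; Stöckl & Maass, 2021).** *An FS neuron with real parameters $\theta(t),h(t),d(t)$ starts from $v(1)=x$, iterates*
$$s(t)=H\big(v(t)-\theta(t)\big),\qquad v(t+1)=v(t)-h(t)s(t),\qquad t=1,\dots,T,\tag{1}$$
*and returns $g(x)=d(0)+\sum_{t=1}^Td(t)s(t)$.*

We specify a step by its triple $(\theta,h,d)$.

**Proposition 3.2 (Exact order for FS neurons).** *Let $f\in C^2[a,b]$ and $T\ge1$.*

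1. *Some FS neuron with at most $T$ steps satisfies $\|g-f\|_\infty\le C\|f\|_{\mathcal H^2}T^{-2}$, where $C$ depends only on $b-a$.*
2. *If $|f''|\ge\mu>0$ on a subinterval of length $\ell$, then every FS neuron with $T$ steps satisfies*
$$\|g-f\|_\infty\ge\frac{\mu\ell^2}{16(T+2)^2}.$$

The proof is in Appendices B.1 and B.2. Part 1 shows that the PWFS rate needs no input-dependent parameters, although our construction may fire $O(T)$ times. The error plateau in Proposition C.3 of Anonymous (2027), which assumes that all $2^T$ spike trains occur, therefore does not extend to general FS neurons.

### 3.2 Piecewise Few-Spikes (PWFS) neurons

A PWFS neuron has knots $a=x_0<\dots<x_{M+1}=b$ and knot values $y_m$. It spends $M$ steps locating the input between two knots. It then spends $K$ steps on a binary expansion, rescaling its thresholds, resets and weights for that interval. On $[x_m,x_{m+1})$ its output is either constant or the uniform staircase
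$$g(x)=y_m+(y_{m+1}-y_m)\,2^{-K}\left\lfloor 2^K\frac{x-x_m}{x_{m+1}-x_m}\right\rfloor.\tag{2}$$

**Proposition 3.3 (Saturation of PWFS neurons).** *If $f\in C^2[a,b]$ and $|f''|\ge\mu>0$ on a subinterval of length $\ell$, then for all knots, knot values and $K$,*
$$\|g-f\|_\infty\ge\frac{\mu\ell^2}{576(M+1)^2}.$$

The proof is in Appendix B.2. Neither better knots nor smoother targets can improve the PWFS order.

## 4 THE SHIFTED FEW-SPIKE (SFS) NEURON MODEL

For $1\le S\le T$, put
$$L=S\ln(eT/S).$$
Then $\ln(eT)\le L\le T$, and at most $e^L$ spike trains of length $T$ contain $S$ or fewer spikes. A spike train therefore carries $O(L)$ bits. Our construction stores about $L$ bits of the target in each of about $T$ weights, and decodes only the weight relevant to the input.

**Offline preparation.** Divide the domain into about $T$ blocks, each consisting of about $L$ cells. The rounded Taylor polynomials of adjacent cells differ by a bounded amount of information. A whole block is therefore described by one integer of $O(L)$ bits.

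**Inference Phase 1: Loading.** An FS dynamic finds the block, the cell and the position within the cell. The weighted sum of its spikes is an integer $E$ that contains this position and the description of the block.

**Inference Phase 2: Evaluation.** The dynamic continues with all thresholds lowered by $E$, and reads digits from the most significant end. Each reset removes the digit just read and adds intermediate results to digits still unread. This reconstructs and evaluates the local polynomial.

**Definition 4.1 (SFS neuron).** *Fix $T_1<T$ and real parameters $\theta(t),h(t),d(t)$ for $1\le t\le T$. An SFS neuron starts from $v(1)=x$ and follows (1) for $t\le T_1$. It then sets $E=\sum_{t\le T_1}d(t)s(t)$ and continues with*
$$s(t)=H\big(v(t)-\theta(t)+E\big),\qquad v(t+1)=v(t)-h(t)s(t),\qquad T_1<t\le T.$$
*Its output is $g(x)=\sum_{t>T_1}d(t)s(t)$.*

Spike counts include both phases. Unlike in PWFS, the resets and spike weights do not depend on the input.

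**Theorem 4.2 (SFS approximation guarantee).** *For every $\beta>0$ there are constants $S_0=S_0(\beta)$ and $C=C(\beta,b-a)$ with the following property. For all integers $S_0\le S\le T$ and every $f\in\mathcal H^\beta$, some SFS neuron with at most $T$ steps and at most $S$ spikes satisfies*
$$\|g-f\|_\infty\le C\,\|f\|_{\mathcal H^\beta}\,\Big(TS\ln\frac{eT}{S}\Big)^{-\beta}.$$
*After the normalization of Appendix A.3, its parameters are rational numbers of $O(L)$ bits, and only its Phase 1 weights depend on $f$.*

The proof is in Appendix C.1. For $f\in C^2$ and $S=T$, the error is $O(T^{-4})$. Accuracy $\varepsilon$ thus takes $O(\varepsilon^{-1/4})$ steps, whereas PWFS needs order $\varepsilon^{-1/2}$. The proof also realizes $g$ as two ordinary FS neurons in series. By Proposition 3.2, one would not suffice.

For the converse we allow much more general dynamics. An **$R$-register neuron** has a state $z(t)\in\mathbb R^R$ and computes
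$$z(1)=\Psi_0(x),\quad s(t)=H\big(\Gamma_t(z(t))\big),\quad z(t+1)=\Psi_{t,s(t)}(z(t)),\quad g(x)=\Gamma_{T+1}(z(T+1)),$$
where all maps are affine with arbitrary real coefficients. FS neurons need two registers and SFS neurons three. PWFS neurons need five: potential, spike flag, interval width, value increment and output. Their infinite threshold can be replaced by a large constant on $[a,b]$.

**Theorem 4.3 (Optimality).** *For every $\beta>0$ there is $c=c(\beta,b-a)>0$ with the following property. For all $R\ge1$ and $1\le S\le T$, there is $f\in C^\infty[a,b]$ with $\|f\|_{\mathcal H^\beta}\le1$ such that every $R$-register neuron with $T$ steps and at most $S$ spikes satisfies*
$$\|g-f\|_\infty\ge c\,\Big(R^2\,TS\ln\frac{eT}{S}\Big)^{-\beta}.$$

The proof is in Appendix C.2. Leakage, partial resets and any fixed number of linear adaptation variables therefore cannot improve the order in Theorem 4.2. Particular targets can be much easier than this worst case.

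**Theorem 4.4 (Analytic activations).** *Let $f$ be real analytic on a neighborhood of $[a,b]$. There are $C,c>0$ such that, for every $T\ge2$, some SFS neuron with at most $T$ steps satisfies*
$$\|g-f\|_\infty\le C\,2^{-c(T/\log^2T)^{2/3}}.$$
*If $f$ is Sigmoid, SiLU or GELU, the bound improves to $C\,2^{-cT/\log^5T}$.*

The proof is in Appendix C.3. The second exponent is optimal up to its logarithmic factor. Indeed, an output determined by $T$ binary events takes at most $2^T$ values, so its error is at least $2^{-T-1}(\max f-\min f)$.

## 5 COMPARISON OF GUARANTEES

| Neuron | Target | Spikes | Error |
|---|---|---|---|
| FS | each non-affine $C^2$ function | $\le T$ | $\Theta(T^{-2})$ |
| PWFS | each non-affine $C^2$ function | $O(\log T)$ | $\Theta(T^{-2})$ |
| SFS | $C^2$ unit ball | $S_0(2)$ | $\Theta(T^{-2}\log^{-2}T)$ |
| SFS | $C^2$ unit ball | $\Theta(\log T)$ | $\Theta(T^{-2}\log^{-4}T)$ |
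| SFS | $C^2$ unit ball | $\le T$ | $\Theta(T^{-4})$ |
| SFS | $\mathcal H^\beta$ unit ball | $\le T$ | $\Theta(T^{-2\beta})$ |
| SFS | Sigmoid, SiLU, GELU | $\le T$ | $O(2^{-cT/\log^5T})$ |

Table 1: Uniform error with $T$ steps and $O(T)$ parameters. Rows for unit balls give the worst case. The PWFS upper bound is due to Anonymous (2027), and the other bounds are proved here.

## 6 CONCLUSION

FS and PWFS neurons are both limited to second-order convergence. One threshold shift removes this limit and attains the optimal worst-case order for every Hölder smoothness and every spike budget above a constant.

**Limitations and Future Work.** The results are asymptotic. The constants, including $S_0$, are large, and we report no experiments and claim no advantage at the latencies used in practice. The construction needs exact arithmetic on words of $O(L)$ bits. This is logarithmic in $T$ for bounded $S$ but linear for $S=T$, and Appendix C.2 shows that parameters of this length are necessary. We do not determine the optimal error for $S<S_0$ or the exact exponents in Theorem 4.4.

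## A MORE DETAILS ON THE SFS CONVERSION FRAMEWORK

### A.1 Table programs

We describe our neurons in an intermediate language.

**Definition A.1 (Table program).** *A table program is a list of digits $\delta_j\in\{0,\dots,q_j-1\}$, $1\le j\le J$, divided into consecutive groups called fields. The size $Q_F$ of a field $F$ is the product of its radices $q_j$. Its digits are the mixed-radix expansion of its value, most significant first. On input $x\in[0,1)$:*

- *The first field, called the input field, has value $\lfloor Q_Fx\rfloor$.*
- *Each later field $F$ has value $\sum_j\phi_{j,F}(\delta_j)$, summed over the digits of earlier fields. The tables $\phi_{j,F}$ take values in $\{0,\dots,Q_F-1\}$, and the sum must be less than $Q_F$ for every input.*
- *The output is $\sum_j\psi_j(\delta_j)$, summed over the non-input digits, with real tables $\psi_j$.*

Tables that we do not mention are zero.

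**Lemma A.2 (Reading one digit).** *Let $q\geq1$ and $w>0$, and let $\phi\ge0$ and $\psi$ be real tables on $\{0,\dots,q-1\}$. There are $q$ FS steps with the following property. Suppose the entering potential is $iw+\rho$, where $i\in\{0,\dots,q-1\}$, $\rho\ge0$ and $\rho+\phi(i)<w$. Then at most two steps fire, their weights sum to $\psi(i)$, and the final potential is $\rho+\phi(i)$.*

*Proof.* For $j=q-1,\dots,1$, use the step
$$\big(jw,\ \ jw-\phi(j)+\phi(0),\ \ \psi(j)-\psi(0)\big),$$
and finish with $(-\phi(0),-\phi(0),\psi(0))$. Steps with $j>i$ are silent because $\rho<w$. If $i\ge1$, step $j=i$ fires. Whether or not $i\geq1$, the potential is now $\rho+\phi(i)-\phi(0)\in[-\phi(0),w)$, and the accumulated weight is $\psi(i)-\psi(0)$. Of the remaining steps, exactly the last one fires. □

**Lemma A.3 (Simulation).** *Every table program is computed exactly on $[0,1)$ by an SFS neuron with $\sum_jq_j$ steps and at most $2J$ spikes. Its thresholds, resets and Phase 1 weights are rationals of $O(\log(2\prod_jq_j))$ bits. The tables of the input digits affect only the Phase 1 weights.*

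*Proof.* Let $\omega_F$ be the product of the sizes of the fields after $F$. For each digit $j$, put $\Phi_j=\sum_F\omega_F\phi_{j,F}$, summed over the fields after the one containing $j$.

In Phase 1, apply Lemma A.2 to each input digit in order, with $w=(q_1\cdots q_j)^{-1}$, $\phi=0$ and $\psi=\Phi_j$. This gives $E=\sum_{j\text{ input}}\Phi_j(\delta_j)$ and leaves a potential $\rho_*\in[0,1)$.

In Phase 2, the quantity $V=v+E$ follows (1). Apply Lemma A.2 to each remaining digit in order, with $w=w_j:=q_{j+1}\cdots q_J$, $\phi=\Phi_j$ and $\psi=\psi_j$. We claim that just before digit $j$ of field $F$ is read,
$$V=\sum_{j'\in F,\ j'\ge j}\delta_{j'}w_{j'}+\sum_{F'\text{ after }F}\omega_{F'}\sum_{j'<j}\phi_{j',F'}(\delta_{j'})+\rho_*.\tag{3}$$
For the first non-input digit, this is the formula for $E$.

Assume (3) for $j$. Each inner sum, even with the term $j'=j$ added, is a partial sum of the nonnegative terms defining the value of $F'$. It is therefore at most $Q_{F'}-1$. Hence the double sum plus $\Phi_j(\delta_j)$ is at most $\omega_F-1$. The digits of $F$ after $j$ contribute at most $w_j-\omega_F$. Thus $V=\delta_jw_j+\rho$, with $\rho\ge0$ and
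$$\rho+\Phi_j(\delta_j)\le w_j-1+\rho_*<w_j.$$

Lemma A.2 now removes $\delta_jw_j$ from $V$, adds $\Phi_j(\delta_j)$, and outputs $\psi_j(\delta_j)$. This gives (3) for $j+1$ if that digit lies in $F$. Otherwise the inner sum for the next field $F'$ is complete, and its product with $\omega_{F'}$ equals $\sum_{j'\in F'}\delta_{j'}w_{j'}$. So (3) holds in this case too.

The statements about the parameters follow from the formulas in Lemma A.2. □

The argument also works with $\rho_*=0$. Phase 2 may therefore be run by a separate FS neuron with input $E$.

### A.2 Offline preparation details

Write $\beta=k+\alpha$ as before, and set $B=2^{k+1}+2$. Let $\mathcal E$ be the set of integer polynomials of degree at most $k$ with coefficients in $[-B,B]$. Its cardinality is $\kappa=(2B+1)^{k+1}$.

**Lemma A.4 (after Kolmogorov & Tikhomirov, 1959).** *Let $\|f\|_{\mathcal H^\beta}\le1$ on $[0,1]$, and let $N\ge1$ be an integer. There are integer polynomials $P_0,\dots,P_{N-1}$ of degree at most $k$, with coefficients bounded in absolute value by $2N^\beta$, such that*
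$$\big|f((j+u)/N)-N^{-\beta}P_j(u)\big|\le(k+2)N^{-\beta}\qquad(0\le u\le1),$$
*and $P_j(u)-P_{j-1}(u+1)\in\mathcal E$ for $j\ge1$.*

*Proof.* The $k$-th derivative of $\tilde f(u)=N^\beta f(u/N)$ is $\alpha$-Hölder with constant 1. Let $\tilde P_j(u)=\sum_{\nu\le k}\tilde f^{(\nu)}(j)u^\nu/\nu!$. Taylor's theorem gives
$$|\tilde f^{(\nu)}(j+u)-\tilde P_j^{(\nu)}(u)|\le1\qquad(0\le u\le1,\ \nu\le k).\tag{4}$$
Obtain $P_j$ by rounding each coefficient down. The coefficient bound is immediate, and the error bound follows from (4) with $\nu=0$.

By (4) for $j-1$ and $u=1$, the coefficients of $\tilde P_j(u)-\tilde P_{j-1}(u+1)$ lie in $[-1,1]$. Rounding changes the $\nu$-th coefficient by at most $1+\sum_{\nu'\le k}\binom{\nu'}{\nu}\le1+2^{k+1}$. □

### A.3 Normalization and boundary cases

For the Hölder upper bounds, it suffices to approximate on $[0,1)$ a function of norm at most 1 on $[0,1]$.

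To see this, extend $f$ to $[a,2b-a]$ by its Taylor polynomial of degree $k$ at $b$, and substitute $x=a+\Lambda x'$ with $\Lambda=2(b-a)$. The norm grows by at most a factor depending on $\beta$ and $b-a$, and $[a,b]$ becomes $[0,1/2]$. A neuron for $x'$ becomes a neuron for $x$ on replacing $\theta$ by $a+\Lambda\theta$ and $h$ by $\Lambda h$. For SFS, the Phase 1 weights are also multiplied by $\Lambda$. Scaling the output weights restores the norm of $f$.

## B THEORETICAL ANALYSIS OF FS AND PWFS NEURONS

### B.1 Second-order convergence of FS neurons

*Proof of Proposition 3.2, part 1.* Normalize as in Appendix A.3. We use two procedures. Each acts on a potential $i\lambda+\rho$, where $i\in\{0,\dots,n'-1\}$ and $0\le\rho<\lambda$.

**Halving.** Given slopes $\sigma_0,\dots,\sigma_{n'-1}$, run the following pair of steps for $c=0,\dots,n'-1$:
$$\big((c+1)\lambda/2,\ \lambda/2,\ \sigma_c\lambda/2\big),\qquad\big((c+1)\lambda/2,\ 0,\ -\sigma_c\lambda/2\big).$$
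For $c<i$, the pair is entered with potential $i\lambda+\rho-c\lambda/2\ge(c+2)\lambda/2$. Both steps fire and their weights cancel. For $c=i$, the first step fires exactly when $\rho\ge\lambda/2$. The potential is then $i\lambda/2+\rho'$ with $\rho'=\rho\bmod(\lambda/2)$, and no later step fires. The procedure outputs $\sigma_i(\rho-\rho')$ in $2n'$ steps.

**Merging.** For even $n'$, run $((c+1)\lambda,\lambda,0)$ for $c=0,\dots,n'/2-1$. By induction, step $c$ fires exactly when $2c+1\le i$. The final potential is $\lfloor i/2\rfloor\lambda+\rho$.

Now let $n=2^J$, and for $0\le j\le J$ put
$$n_j=2^{-j}n,\qquad\lambda_j=4^{-j}/n,\qquad i_j=\lfloor n_jx\rfloor,\qquad\rho_j=x\bmod\lambda_j.$$
Take $d(0)=f(0)$, and begin with the steps $(c/n,\,0,\,f(c/n)-f((c-1)/n))$ for $1\le c<n$. The output so far is $f(x-\rho_0)$, and the potential is $x=i_0\lambda_0+\rho_0$.

In round $j=0,\dots,J-1$, halve twice with $n'=n_j$ and $\sigma_c=f'((c+\frac12)/n_j)$, then merge. The potential changes from $i_j\lambda_j+\rho_j$ to $i_{j+1}\lambda_{j+1}+\rho_{j+1}$. The round outputs $\sigma^{(j)}(\rho_j-\rho_{j+1})$, where $|\sigma^{(j)}-f'(x)|\le1/(2n_j)$. Therefore
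$$f(x)-g(x)=\big[f(x)-f(x-\rho_0)-f'(x)\rho_0\big]+\sum_{j<J}\big(f'(x)-\sigma^{(j)}\big)(\rho_j-\rho_{j+1})+f'(x)\rho_J,$$
and
$$|f(x)-g(x)|\le\frac1{2n^2}+\sum_{j\ge0}\frac{2^{-j}}{2n^2}+\frac1{n^3}\le\frac{5}{2n^2}.$$
The number of steps is $n-1+\frac92\sum_{j<J}n_j<10n$. For $T\ge10$, choose the largest $n=2^J\le T/10$, so that $n>T/20$. For smaller $T$, take $g=0$. □

### B.2 Limitations of FS and PWFS neurons

Let $I$ be a closed interval of length $\ell$ on which $|f''|\ge\mu$, and put $\varepsilon=\|g-f\|_\infty$. Suppose that $x<x'$, $\lambda>0$ and $x,x'+\lambda\in I$. Since $f''$ has constant sign on $I$,
$$g(x'+\lambda)-g(x')=g(x+\lambda)-g(x)\quad\Longrightarrow\quad4\varepsilon\ge\left|\int_0^\lambda\!\!\int_x^{x'}f''(y+u)\,dy\,du\right|\ge\mu\lambda(x'-x).\tag{5}$$

For FS neurons we find such a pair by a continuous analogue of counting the distinct substrings of a compressed string (Kempa & Prezza, 2018).

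*Proof of Proposition 3.2, part 2.* The inputs with a given initial segment of the spike train form an interval, because they are an intersection of half-lines. On that interval, the next potential is $x$ plus a constant.

Put $\lambda=\ell/(T+2)$ and $X=\{x:[x,x+\lambda]\subset I\}$, an interval of length $(T+1)\lambda$. If $x$ and $x+\lambda$ have the same spike train for some $x\in X$, then $g$ is constant between them. Applying (5) to the two halves of that interval gives $\varepsilon\ge\mu\lambda^2/16$.

Otherwise, let $\tau(x)$ be the first step at which these two spike trains differ. The two potentials entering that step differ by $\lambda$, so
$$v(\tau(x);x)\in[\theta(\tau(x))-\lambda,\ \theta(\tau(x))).$$
The map $x\mapsto(\tau(x),v(\tau(x);x))$ is a translation on each of finitely many intervals partitioning $X$. Its image lies in a disjoint union of $T$ intervals of length $\lambda$. Comparing lengths shows that it is not injective.

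Choose $x<x'$ with the same image $(\tau,v)$. Their spike trains differ before step $\tau$, since otherwise their potentials would differ by $x'-x$. All points of $[x,x+\lambda]$ share their first $\tau-1$ spikes, so $x'>x+\lambda$.

Steps before $\tau$ contribute nothing to $g(x+\lambda)-g(x)$ or to $g(x'+\lambda)-g(x')$. Both pairs enter step $\tau$ with potentials $v$ and $v+\lambda$, so these two differences are equal. Now (5) gives $\varepsilon\ge\mu\lambda^2/4$. □

*Proof of Proposition 3.3.* Some open interval $I'\subset I$ of length $\ell'=\ell/(M+1)$ contains no knot. Let $\eta$ be the step width of the staircase (2) there, regarding a constant as a staircase of height zero.

If $\eta\le\ell'/4$, choose a multiple $\lambda$ of $\eta$ in $[\ell'/4,\ell'/2)$. The increment of $g$ over a distance $\lambda$ is constant within $I'$, so (5) applies with $x'=x+\lambda$.

If $\eta>\ell'/4$, then $I'$ contains at most four jumps. So $g$ is constant on an open interval of length $\ell'/5$, and (5) applies with $\lambda=x'-x=\ell'/12$.

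In both cases $\varepsilon\ge\mu\ell'^2/576$. □

## C THEORETICAL ANALYSIS OF SFS NEURONS

### C.1 Theoretical guarantee for SFS conversion

*Proof of Theorem 4.2.* Normalize as in Appendix A.3. All constants below depend only on $\beta$.

**Step 1: Parameters.** We use $M$ blocks, each with $G$ groups of $\gamma$ cells. For now, these are any positive integers satisfying
$$G(2\kappa)^\gamma\le M.\tag{6}$$
Put $n=G\gamma$ and $N=Mn$. Then $n\le M$, $G+1\le M$ and $N\le M^2$. Set
$$Z=(k+1)BM^{2k+2},\qquad p=\lceil M^{1/(k+1)}\rceil,\qquad Q=p^D,$$
where the integer $D$ is large enough that $Q>2MZ$. Since $M\ge2$, we can choose $D$ depending only on $k$.

Take the polynomials $P_j$ of Lemma A.4. For $0\le m<M$, define $\Delta_{m,0}=0$ and
$$\Delta_{m,l}(u)=P_{mn+l}(u)-P_{mn+l-1}(u+1)\in\mathcal E\qquad(1\le l<n).$$
Telescoping gives, for $0\le i<n$,
$$P_{mn+i}(y-i)=P_{mn}(y)+\sum_{l=0}^i\Delta_{m,l}(y-l).\tag{7}$$
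We build a table program that evaluates the right-hand side.

**Step 2: Input.** The input field consists of a digit $m$ of radix $M$, a digit $i$ of radix $n$, and digits $\xi_1,\dots,\xi_D$ of radix $p$. Put
$$\tilde u=\sum_{j=1}^D\xi_jp^{-j},\qquad\tilde x=(mn+i+\tilde u)/N.$$
Then $0\le x-\tilde x<1/(NQ)$.

**Step 3: Selecting the corrections.** For $0\le r<G$, let $I_r=\{r\gamma,\dots,(r+1)\gamma-1\}$. Using a fixed enumeration of $\mathcal E^\gamma$, encode $(\Delta_{m,l})_{l\in I_r}$ as an integer $\operatorname{code}_r(m)\in[0,\kappa^\gamma)$. Introduce a one-digit field of radix $(\gamma+1)\kappa^\gamma\le(2\kappa)^\gamma$ with value
$$z_r=\operatorname{code}_r(m)+\kappa^\gamma\,\#\{l\in I_r:l\le i\}.$$
This is a table of $m$ plus a table of $i$. The digit $z_r$ determines both the corrections in the group and which of them occur in (7). Hence
$$U_r(y)=\sum_{l\in I_r,\ l\le i}\Delta_{m,l}(y-l)$$
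is a function of $z_r$ alone, and this function does not depend on $f$. For every value of $z_r$, the coefficients of $U_r$ are integers of absolute value at most $\gamma(k+1)Bn^k\le Z$. The coefficients of $P_{mn}$ have absolute value at most $2N^\beta\le Z$.

**Step 4: Summing the coefficients.** Write $[y^\nu]$ for the coefficient of $y^\nu$. For $0\le\nu\le k$, introduce a field of $D$ digits of radix $p$ with value
$$c_\nu=\big([y^\nu]P_{mn}+Z\big)+\sum_{r<G}\big([y^\nu]U_r+Z\big).$$
Each summand is a table of one earlier digit, with values in $[0,2Z]$. The sum is at most $2(G+1)Z<Q$, as required. Add one more field of $D$ digits of radix $p$, with value $i$.

By (7) at $y=i+\tilde u$,
$$N^{-\beta}P_{mn+i}(\tilde u)=N^{-\beta}\sum_{\nu=0}^k\big(c_\nu-(G+1)Z\big)(i+\tilde u)^\nu.\tag{8}$$

**Step 5: Evaluating the polynomial.** The numbers $c_0,\dots,c_k,i,\tilde u$ are linear in their $(k+3)D$ digits of radix $p$. Thus (8) is a polynomial of total degree at most $k+1$ in these digits, with coefficients independent of $f$.

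For each set $\{\delta'_0,\dots,\delta'_k\}$ of $k+1$ of these digits, introduce a one-digit field of radix $p^{k+1}\le2^{k+1}M$ with value $\sum_j\delta'_jp^j$. Assign each monomial of (8) to one such set containing its variables. Let the output table of the corresponding field be the sum of its assigned monomials. The program then outputs exactly (8).

**Step 6: Error.** We have $|f(x)-f(\tilde x)|\le(NQ)^{-\min(\beta,1)}\le N^{-\beta}$, using $Q\ge N^\beta$ when $\beta>1$. Together with Lemma A.4, this gives
$$|g(x)-f(x)|\le(k+3)N^{-\beta}.\tag{9}$$

**Step 7: Steps and spikes.** By (6), the radices sum to at most
$$M+n+(k+3)Dp+G(2\kappa)^\gamma+\binom{(k+3)D}{k+1}2^{k+1}M\le C_1M$$
for a constant $C_1\ge1$. The number of digits is $G+C_2$ for a constant $C_2$. Lemma A.3 gives an SFS neuron with at most $C_1M$ steps and $2G+2C_2$ spikes.

Put $C_3=4\kappa C_1$ and $S_0=\lceil\max(C_3,4C_2)\rceil$. Given $S_0\le S\le T$, choose
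$$M=\lfloor T/C_1\rfloor,\qquad G=\lfloor S/C_3\rfloor,\qquad\gamma=\lfloor\log_{2\kappa}(M/G)\rfloor.$$
Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
$$2\kappa T/S\le M/G\le8\kappa T/S.$$
Hence $\gamma\ge1$, condition (6) holds, and $\gamma$ lies between two constant multiples of $\ln(eT/S)$. The neuron has at most $T$ steps and at most $2S/C_3+2C_2\le S$ spikes. Also $N=MG\gamma\ge cTL$, so (9) is the claimed error bound.

**Step 8: Precision.** The logarithm of the product of all radices is $O(G\gamma+\log M)=O(L)$. By Lemma A.3, this bounds the length of the thresholds, resets and Phase 1 weights.

The output weights have magnitude $T^{O(1)}$. Round them to multiples of $2^{-\lceil\log_2(TN^\beta)\rceil}$. They then have $O(\log T)=O(L)$ bits, and the error grows by at most $N^{-\beta}$. Finally, $f$ enters the program only through the tables of the input digit $m$. □

### C.2 Optimality

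We use the following form of Warren's bound (Bartlett et al., 2019, Lemma 17). If $m\ge W$ polynomials in $W$ real variables have degree at most $D$, then the vector of their Heaviside values takes at most $2(2emD/W)^W$ values.

*Proof of Theorem 4.3.* After an affine change of variable, the domain is $[0,1]$. An $R$-register neuron has
$$W=2R+(T+1)(R+1)+2TR(R+1)\le10R^2T$$
real coefficients. Put $N=\lceil16WL\rceil\le32WL$, and let $x_i=(i+\frac12)/N$ for $0\le i<N$.

**Step 1: Counting sign patterns.** Fix $i$ and a train $\sigma\in\{0,1\}^T$ with at most $S$ ones. Run the state updates from $x_i$ as if the spikes were $\sigma$. Each of the $T+1$ quantities $\Gamma_t(z(t))$ is then a polynomial of degree at most $T+2$ in the coefficients. Over all $i$ and $\sigma$, there are between $W$ and $N(T+1)e^L$ such polynomials.

For a neuron that respects the spike budget, their Heaviside values identify the true train at each $x_i$: it is the unique $\sigma$ that agrees with its own $T$ tests. These values therefore determine every $H(g(x_i))$.

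Using $L\le T$ and $eT\le e^L$, we obtain
$$\frac{2eN(T+1)(T+2)e^L}{W}\le384e\,T^3e^L\le64e^{4L}.$$
The natural logarithm of the number of attainable vectors $(H(g(x_i)))_i$ is thus at most
$$\ln2+W(\ln64+4L)\le(7\ln2+4)WL<N\ln2.$$
Consequently there is $\epsilon\in\{-1,1\}^N$ such that every neuron within the budget has $\epsilon_ig(x_i)\le0$ for some $i$.

**Step 2: A hard target.** Fix a smooth function $\chi$ supported in $(0,1)$ with $\chi(\frac12)=1$, and set
$$f(x)=c_0N^{-\beta}\sum_{i<N}\epsilon_i\chi(Nx-i).$$
The summands have disjoint supports. The derivatives of order at most $k$ are $O(c_0N^{-\alpha})$, and the next derivative is $O(c_0N^{1-\alpha})$. Since $\min(N^{-\alpha},N^{1-\alpha}u)\le u^\alpha$ for $u>0$, a small $c_0=c_0(\beta)$ ensures $\|f\|_{\mathcal H^\beta}\le1$.

By Step 1, every neuron within the budget has error at least $c_0N^{-\beta}\ge c_0(320R^2TL)^{-\beta}$. □

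These targets also show that the parameter length in Theorem 4.2 has the optimal order. Take $N$ to be a sufficiently small constant multiple of $TL$. At the accuracy of that theorem, the $2^N$ sign choices require distinct neurons. A format with $O(T)$ parameters therefore needs $\Omega(L)$ bits per parameter.

### C.3 Analytic activations

We use three published results on bit complexity.

1. Two $n$-bit integers can be multiplied in time $\mathsf M(n)=O(n\log n)$ (Harvey & van der Hoeven, 2021). Division to $n$ bits has the same order of cost (Brent & Zimmermann, 2010, §4.2).
2. Let $u$ be an entire function with $u(0)=0$, specified by a linear differential equation with coefficients in $\mathbb Q[x]$ and rational initial values. For $n$-bit arguments in a fixed bounded interval, $u$ can be computed to absolute accuracy $2^{-n}$ in time $O(\mathsf M(n)\log^3n)$ (Brent & Zimmermann, 2010, §4.9.3, the bit-burst algorithm of Chudnovsky and Chudnovsky).
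3. A multitape Turing machine running in time $\tau$, at least its input length, can be simulated by a Boolean circuit of $O(\tau\log\tau)$ two-input gates (Pippenger & Fischer, 1979).

*Proof of Theorem 4.4.* It suffices to treat large $T$.

**Step 1: Circuits.** Represent a gate with inputs $b_1,b_2$ by a one-digit field of radix 4 with value $2b_1+b_2$. The output of the gate is a table of this digit, so it can feed later fields and the program output. A number in two's complement is linear in its bits. By Lemma A.3, a circuit with $\mathsf C$ gates acting on the first $n$ binary digits of $x$ is therefore realized in $2n+4\mathsf C$ steps.

**Step 2: Sigmoid, SiLU and GELU.** Enclose $[a,b]$ in $[-2^j,2^j)$ for a fixed integer $j$, and rescale that interval to $[0,1)$. The first $n$ input bits determine $x$, and hence $f(x)$, to within $O(2^{-n})$.

Fact 2 applies to $e^{-x}-1$ and $\int_0^xe^{-t^2/2}dt$, which solve $u''+u'=0$ and $u''+xu'=0$. Each of the three activations is obtained from these functions, $x$ and the hard-wired constant $(2\pi)^{-1/2}$ by a bounded number of arithmetic operations. The only variable denominator is $1+e^{-x}\ge1$.

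Facts 1–3 give a circuit with $O(n\log^5n)$ gates and error $O(2^{-n})$. Choose $n$ to be a small constant multiple of $T/\log^5T$.

**Step 3: General analytic targets.** Rescale $[a,b]$ to $[0,1/2]$, and let $n=q^2$ for an integer $q$. By Bernstein's theorem, there is a polynomial $P(x)=\sum_{i<n}c_ix^i$ with $\|P-f\|_\infty\le C2^{-cn}$. It is bounded independently of $n$ on $[0,1/2]$, so its Chebyshev expansion gives $|c_i|\le2^{An}$ for an integer constant $A$. Following Paterson & Stockmeyer (1973), write
$$P(x)=\sum_{j<q}(x^q)^j\sum_{i<q}c_{jq+i}x^i.$$

Let $\tilde x$ be the $n$-bit truncation of $x$, and work with $n'=(A+2)n$ fractional bits. Using $q$ truncated multiplications, compute numbers $y_i\in[0,1]$ with $|y_i-\tilde x^i|\le q2^{-n'}$ for $0\le i\le q$. Round each $c_i$ to $n'$ fractional bits, obtaining $\hat c_i$.

For each $j$, the integer $2^{2n'}\sum_{i<q}\hat c_{jq+i}y_i$ is a linear form in the $O(qn)$ bits of the $y_i$, with integer coefficients of $O(n)$ bits. Adding a constant to each summand makes it a nonnegative table. Up to a known offset, the inner sum is therefore the value of a single field with $O(n)$ binary digits. Reading that field, and subtracting the offset by a circuit, takes $O(n)$ steps.

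Evaluate the outer sum by Horner's rule at $y_q$, using at most $q$ further truncated multiplications and additions. All intermediate values are $O(n2^{An})$ and $y_q\le1$. The total rounding error is therefore $O(n^22^{An-n'})=O(2^{-n})$. Since also $|f(x)-f(\tilde x)|=O(2^{-n})$, the output is within $C2^{-c'n}$ of $f(x)$.

By Facts 1 and 3, each multiplication needs $O(n\log^2n)$ gates. The neuron thus has $O(n^{3/2}\log^2n)$ steps. Choosing the square $n$ to be a small constant multiple of $(T/\log^2T)^{2/3}$, up to rounding, completes the proof. □
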